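\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\PP}{\mathbb P}
\newcommand{\PB}{\overline{\mathbb P}}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbf R}
\newcommand{\GG}{\mathbf G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\setlist[enumerate]{label=(\roman*),itemsep=1pt}

\begin{document}
\title{A Short Proof of the Validity of the Gradient Wild Bootstrap for IV Quantile Regressions with Few Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
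\maketitle

\begin{abstract}
We give a short proof of Wang and Zhang's theorem on the size and local power of the gradient wild bootstrap Wald test for instrumental variable quantile regressions with a fixed number of clusters. The estimator and its bootstrap versions minimize linear tilts of one convex function, and two inequalities yield a single expansion that covers them all. The results for the studentized and Anderson--Rubin tests follow from the same expansion. The size bound requires the limiting bootstrap statistics to have no ties, which the original proof asserts without argument. We prove this for a single quantile and, under a mild covariance condition, for any set of quantiles. An example shows that the bound is false without some such condition.
\end{abstract}

\section{Introduction}

The instrumental variable quantile regression (IVQR) of \citet{CH05,CH06} measures how an endogenous regressor shifts the distribution of an outcome. For data that come in a fixed number $J$ of large clusters, \citet[hereafter WZ]{WZ} propose a gradient wild bootstrap. Their main result, Theorem 3.1, says that the bootstrap Wald test has asymptotic size within $2^{1-J}$ of the nominal level, even if only one cluster has strong instruments. It also says that power against distant local alternatives tends to one if enough clusters have strong instruments.

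Their proof, the only one we know, has three costly features. First, the IVQR estimator, the null-restricted estimator, and the bootstrap estimator are analyzed in separate lemmas. Second, the expansions start from the claim that the sample score nearly vanishes at the optimum. The usual justification counts zero residuals and bounds the regressors, which is delicate under unspecified dependence. Third, the estimator and its bootstrap version each need a rate argument followed by an argmin theorem.

We remove all three. The estimators differ only by a linear term in the objective, so one lemma treats them together. The subgradient inequality at a point next to the optimum gives the linearized first-order condition directly. Completing a square then gives the rate and the limit at once. Size follows by counting ranks, and power by the triangle inequality. The only outside result in this argument is that pointwise convergence of convex functions is locally uniform. The interval we obtain for the size is half as long as that of WZ.

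One correction to the statement is necessary. WZ assert that the limiting bootstrap statistics differ across sign vectors that are neither equal nor opposite. We prove this for a single quantile, the case in all their simulations and their application. For a supremum over several quantiles it can fail, and we give a design that meets their assumptions in which a true null is rejected with probability tending to one. We therefore state the absence of ties as a condition and give a simple criterion for it. The power result does not need it.

The argument draws on three strands of work. First, resampling by perturbing the gradient is due to \citet{PWY94}, and \citet{H17} develops it for many clusters. The link between the wild bootstrap with few clusters and sign-change tests \citep{Ho52,CRS17} is due to \citet{CSS21}; \citet{WZlin} carry it to linear IV models. We keep this link, as well as WZ's idea of proving power by sorting sign vectors according to their values on the strong clusters.

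Second, our tools are classical. Consistency by convexity follows \citet{AG82}, \citet{HP93}, and \citet{K09}. Combining asymptotic linearity of a score with its monotonicity goes back at least to \citet{J77}. Comparing an estimator with the minimizer of a linearized norm is the method of \citet{PP89}.

Third, \citet{H23} points out that ties must be excluded in sign-change tests for quantile processes, and does so by ruling out perfect negative correlation. Our criterion is of the same kind, and its proof adapts \citet[Lemma 2.6]{KP90}. See \citet{BFS24} for quantitative bounds on near-ties between Gaussian maxima.

Section \ref{sec:setup} defines the tests and Section \ref{sec:results} states the results. Appendix \ref{app:main} and the three lemmas of Appendix \ref{app:lemmas} prove the main theorem. Appendix \ref{app:other} covers the other tests, and Appendix \ref{app:ties} covers ties.

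\textbf{Notation.} We write $\PP_n$ and $\PP_{n,j}$ for averages over the sample and over cluster $j$. The averages of expectations, with estimated functions held fixed, are $\PB_n$ and $\PB_{n,j}$. Let $\|x\|_A^2=x^\top Ax$, $\GG=\{-1,1\}^J$, $\iota=(1,\dots,1)$, and $gx=(g_1x_1,\dots,g_Jx_J)$. The letters $c,C$ denote positive constants. We usually suppress the quantile index $\tau$, and \emph{all bounds and all $o_p$ and $O_p$ terms are uniform in $\tau$}. Thus $o_p(a)$ is a term bounded in norm by $\epsilon_na(\tau)$ with $\epsilon_n\to0$ in probability. Like WZ, we take measurability for granted.

\section{Setup, Estimation, and Inference Procedure}\label{sec:setup}

\subsection{Setup}

Unit $i\le n_j$ of cluster $j\le J$ has an outcome $y_{i,j}$, a scalar endogenous regressor $X_{i,j}$, controls $W_{i,j}\in\RR^{d_w}$, and excluded variables $Z_{i,j}$. For $\tau$ in a compact set $\Upsilon\subset(0,1)$, let
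\[
\varepsilon_{i,j}=y_{i,j}-X_{i,j}\beta_n-W_{i,j}^\top\gamma_n,\qquad
\beta_n=\beta_0+\mu_\beta/r_n,\qquad \gamma_n=\gamma_0+\mu_\gamma/r_n .
\]
The null hypothesis $\mathcal H_0$ is $\mu_\beta\equiv0$. The instruments $\Phi_{i,j}\in\RR^{d_\phi}$ and weights $V_{i,j}\ge0$ are functions of $(W_{i,j},Z_{i,j},\tau)$. Estimating these functions gives $\hat\Phi_{i,j}$ and $\hat V_{i,j}\ge0$. Let $\Psi_{i,j}=(W_{i,j}^\top,\Phi_{i,j}^\top)^\top$, define $\hat\Psi_{i,j}$ likewise, and let $\omega$ select the last $d_\phi$ coordinates. We write $\eta=(\gamma,\theta)$ for a coefficient on $\hat\Psi_{i,j}$ and put $\eta_n=(\gamma_n,0)$.

\subsection{Estimation}

With $\rho_\tau(x)=x(\tau-1\{x\le0\})$, define the objective and the cluster scores
\begin{align*}
\hat\cQ_n(b,\eta)&=\PP_n\,\rho_\tau(y_{i,j}-X_{i,j}b-\hat\Psi_{i,j}^\top\eta)\hat V_{i,j},\qquad
S_j(b,\eta)=\frac{n_j}{n}\PP_{n,j}\hat f_{i,j}(b,\eta),\\
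\hat f_{i,j}(b,\eta)&=(\tau-1\{y_{i,j}\le X_{i,j}b+\hat\Psi_{i,j}^\top\eta\})\hat\Psi_{i,j}\hat V_{i,j}.
\end{align*}
The function $\hat\cQ_n(b,\cdot)$ is convex, and $-\sum_jS_j(b,\eta)$ is a subgradient at every $\eta$. For a random \emph{tilt} $s=s(\tau)\in\RR^{d_w+d_\phi}$, take any minimizers
\[
\hat\eta_s(b)=(\hat\gamma_s(b),\hat\theta_s(b))\in\argmin_\eta\{\hat\cQ_n(b,\eta)-s^\top\eta\},\qquad
\hat\beta_s\in\argmin_{b\in\cB}\|\hat\theta_s(b)\|_{\hat A_1}.
\]
We drop the subscript when $s=0$. Then $\hat\beta$ is the IVQR estimator.

\subsection{Gradient Wild Bootstrap Inference}

The null-restricted scores are $S_j^r=S_j(\beta_0,\hat\gamma(\beta_0),0)$. For $g\in\GG$, the bootstrap estimator of WZ is $\hat\beta_g^*=\hat\beta_{s_g}$, where $s_g=\sum_jg_jS_j^r$. The Wald statistics are
\[
T_n=\sup_\tau\hat A_2^{1/2}|\hat\beta-\beta_0|,\qquad T_n^*(g)=\sup_\tau\hat A_2^{1/2}|\hat\beta_g^*-\hat\beta|.
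\]
At level $\alpha\in(0,1)$, the test rejects if $T_n$ exceeds the $\lceil2^J(1-\alpha)\rceil$-th smallest of the $T_n^*(g)$. Equivalently, it rejects if
\begin{equation}\label{eq:reject}
R_n:=\#\{g\in\GG:T_n^*(g)\ge T_n\}\le2^J\alpha .
\end{equation}

The other tests apply the same rule to other statistics. Let $\hat S_j=S_j(\hat\beta,\hat\gamma(\hat\beta),0)$ and $\hat S_{j,g}^*=g_jS_j^r+S_j(\hat\beta_g^*,\hat\gamma_{s_g}(\hat\beta_g^*),0)-\hat S_j$. The studentized Wald test uses a vector $\hat G\in\RR^{d_\phi}$ and
\[
T_{CR,n}=\sup_\tau\frac{|\hat\beta-\beta_0|}{\{n\sum_j(\hat G^\top\omega\hat S_j)^2\}^{1/2}},\qquad
T_{CR,n}^*(g)=\sup_\tau\frac{|\hat\beta_g^*-\hat\beta|}{\{n\sum_j(\hat G^\top\omega\hat S_{j,g}^*)^2\}^{1/2}}.
\]
The Anderson--Rubin (AR) test uses $\sup_\tau\|\hat\theta(\beta_0)\|_{\hat A_3}$ and $\sup_\tau\|\hat\theta_{s_g}(\beta_0)-\hat\theta(\beta_0)\|_{\hat A_3}$. Its studentized version replaces $\hat A_3$ by $[n\hat H\sum_j(\omega S_j^r)(\omega S_j^r)^\top\hat H]^{-1}$ for a symmetric matrix $\hat H$.

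\section{Assumptions and Asymptotic Results}\label{sec:results}

\subsection{Main Assumptions}

Let $f_{i,j}=(\tau-1\{\varepsilon_{i,j}\le0\})\Psi_{i,j}V_{i,j}$ and $\cQ_n(b,\eta)=\PB_n\rho_\tau(y_{i,j}-X_{i,j}b-\Psi_{i,j}^\top\eta)V_{i,j}$. Call a random function $B_n(v)$ \emph{locally negligible} if, for every $\epsilon>0$,
\[
\lim_{\delta\downarrow0}\limsup_n\PP\Big(\sup_{\tau,\,\|v\|\le\delta}\|B_n(v)\|\ge\epsilon\Big)=0 .
\]

\begin{assumption}\label{a1}
$\PP(\varepsilon_{i,j}\le0\mid W_{i,j},Z_{i,j})=\tau$, and $\varepsilon_{i,j}$ has a density $p_{i,j}$ given $(X_{i,j},W_{i,j},Z_{i,j})$. The functions $\mu_\beta,\mu_\gamma$ are bounded and $r_n\to\infty$. Each $\beta_0(\tau)$ is interior to the compact interval $\cB$.
\end{assumption}

\begin{assumption}\label{a2}
For every $j$:
\begin{enumerate}
\item For each $\eta$, uniformly on $\cB\times\Upsilon$, $\hat\cQ_n-\cQ_n\to0$ in probability and $\cQ_n\to\cQ_\infty$. The limit is continuous in $(b,\tau)$ and has a unique minimizer $\eta_\infty(b)=(\gamma_\infty(b),\theta_\infty(b))$ in $\eta$.
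\item $r_n(\PP_{n,j}-\PB_{n,j})\{\hat f_{i,j}((\beta_n,\eta_n)+v)-f_{i,j}\}$ is locally negligible.
\item $M_{n,j}(v)-(Q_{\Psi,X,j},Q_{\Psi,\Psi,j})$ is locally negligible for bounded nonrandom $Q_{\Psi,X,j},Q_{\Psi,\Psi,j}$, where
\[
M_{n,j}(v)=\PB_{n,j}\,p_{i,j}\big((X_{i,j},\hat\Psi_{i,j}^\top)v\big)\hat V_{i,j}\hat\Psi_{i,j}(X_{i,j},\hat\Psi_{i,j}^\top).
\]
\item $r_n\PP_{n,j}f_{i,j}=O_p(1)$.
\item $J$ is fixed and $n_j/n\to\xi_j>0$.
\item The eigenvalues of $Q_{\Psi,\Psi}=\sum_j\xi_jQ_{\Psi,\Psi,j}$ lie in $[c,C]$.
\end{enumerate}
\end{assumption}

Subscripts $W$ and $\Phi$ denote blocks of these matrices. Omitting $j$ denotes the $\xi_j$-weighted sum.

\begin{assumption}\label{a3}
For every $j$, $Q_{W,\Phi,j}=0$ and $r_n\omega\PP_{n,j}f_{i,j}=\cZ_j+o_p(1)$. The $\cZ_j$ are independent, centered, tight Gaussian processes on $\Upsilon$, and the eigenvalues of $\operatorname{Var}\cZ_j(\tau)$ lie in $[c,C]$.
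\end{assumption}

\begin{remark}
These are WZ's Assumptions 1--3, with the parts we do not use deleted. We have made explicit four points on which their proof also relies. First, they display (iv) for the pooled score but apply it to every sign-changed sum, which amounts to the clusterwise form. Second, the density must condition on $X_{i,j}$ for $-M_{n,j}$ to be the derivative of the mean score. Third, continuity of $\cQ_\infty$ is automatic for finite $\Upsilon$; in general it is a hypothesis of the argmin theorem of \citet{K09} that they invoke. Fourth, they tacitly take $r_n$ divergent, the weights exogenous, $\cZ_j$ centered, $\beta_0$ interior, and the limits bounded in $\tau$. As in WZ, the limits in all the assumptions stay fixed when $\mu_\beta$ varies.
\end{remark}

\subsection{Inference for Wald Statistics}

\begin{assumption}\label{a4}
(i) For each $\tau$, $\theta_\infty(b)\neq0$ for $b\in\cB\setminus\{\beta_0\}$. (ii) $\hat A_1=A_1+o_p(1)$ for a nonrandom symmetric $A_1$ with eigenvalues in $[c,C]$, and $\kappa:=\|Q_{\Phi,\Phi}^{-1}Q_{\Phi,X}\|_{A_1}^2\ge c$.
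\end{assumption}

\begin{remark}
In place of (i), WZ assume that the moment function has a full-rank Jacobian and a simply connected image. They use these conditions only to quote (i) from \citet{CH05}. Both proofs thus start from the same identification statement.
\end{remark}

Let $\Gamma=\kappa^{-1}Q_{\Phi,X}^\top Q_{\Phi,\Phi}^{-1}A_1Q_{\Phi,\Phi}^{-1}$. The strength of cluster $j$ is $a_j=\Gamma Q_{\Phi,X,j}$, and $\sum_j\xi_ja_j=1$.

\begin{assumption}\label{a5}
(i) $\hat A_2=A_2+o_p(1)$ for a nonrandom $A_2\in[c,C]$. (ii) There is a set $\mathcal J_s$ of $J_s$ clusters, with $2^{1-J_s}\le\alpha$, such that $a_j\ge c_0>0$ on $\mathcal J_s$ and $a_j=0$ elsewhere.
\end{assumption}

The inequality $2^{1-J_s}\le\alpha$ is equivalent to WZ's $\lceil2^J(1-\alpha)\rceil\le2^J-2^{J-J_s+1}$. To describe the limits, put
\[
q_j=\xi_jQ_{\Phi,X,j},\qquad U_j^0=\xi_j\cZ_j,\qquad U=U^0+\mu_\beta q .
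\]
For a $J$-tuple $x$ of bounded functions $\Upsilon\to\RR^{d_\phi}$, put
\[
N(x)=\Gamma\sum_jx_j,\qquad \cT(x)=\sup_\tau A_2^{1/2}|N(x)| .
\]
We say that a functional $\cT$ \emph{has no ties} if $\PP\{\cT(gU^0)=\cT(U^0)\}=0$ for all $g\ne\pm\iota$.

\begin{theorem}[WZ, Theorem 3.1]\label{thm:main}
Let Assumptions \ref{a1}--\ref{a4} and \ref{a5}(i) hold, and consider the test based on $T_n$.
\begin{enumerate}
\item Suppose $\cT$ has no ties, as is always the case when $\Upsilon$ is a singleton. Let $\alpha_J=2^{1-J}\lfloor2^{J-1}\alpha\rfloor$. Under $\mathcal H_0$,
\begin{equation}\label{eq:size}
\alpha_J\le\liminf_n\PP(\text{reject})\le\limsup_n\PP(\text{reject})\le\alpha_J+2^{1-J}.
\end{equation}
In particular, both limits lie within $2^{1-J}$ of $\alpha$.
\item Under Assumption \ref{a5}(ii), whether or not there are ties,
\begin{equation}\label{eq:power}
\liminf_n\PP(\text{reject})\to1\quad\text{as}\quad\sup_\tau|\mu_\beta|\to\infty .
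\end{equation}
\end{enumerate}
\end{theorem}

\begin{assumption}\label{a6}
$\hat G=G+o_p(1)$ for a bounded nonrandom $G$. At each $\tau$, the linear map $\Delta:\RR^{Jd_\phi}\to\RR^J$ with coordinates $\Delta_j(x)=G^\top(x_j-q_jN(x))$ has rank at least two.
\end{assumption}

This is the rank condition of WZ. Define
\[
\cT_{CR}(x)=\sup_\tau\frac{|N(x)|}{\|\Delta(x)\|},\qquad
d_g=\inf_{\tau\in\Upsilon,\ \lambda\in\RR}\|\Delta(gU^0+\lambda gq)\| .
\]

\begin{theorem}[WZ, Theorems 3.2 and 3.3]\label{thm:cr}
Let Assumptions \ref{a1}--\ref{a4} and \ref{a6} hold, and consider the test based on $T_{CR,n}$.
\begin{enumerate}
\item If $d_\iota>0$ a.s.\ and $\cT_{CR}$ has no ties, then \eqref{eq:size} holds under $\mathcal H_0$.
\item Suppose every $d_g>0$ a.s., and $|G^\top Q_{\Phi,X,j}|\ge c_0>0$ on a set $\mathcal J_s$ of $J_s$ clusters with $2^{1-J_s}\le\alpha$. Then \eqref{eq:power} holds. Hence, in the same iterated limit, the probability that $T_n$ rejects while $T_{CR,n}$ does not tends to zero.
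\end{enumerate}
\end{theorem}

\subsection{Inference for Weak-instrument-robust Statistics}

\begin{assumption}\label{a7}
For the AR test, $\hat A_3=A_3+o_p(1)$. For its studentized version, $\hat H=H+o_p(1)$ and $J>d_\phi$. The limits are nonrandom and symmetric, and the eigenvalues of $A_3$ and $H^2$ lie in $[c,C]$.
\end{assumption}

Let $\cT_{AR}(x)=\sup_\tau\|Q_{\Phi,\Phi}^{-1}\sum_jx_j\|_{A(x)}$. Here $A(x)=A_3$, or $A(x)=[H\sum_jx_jx_j^\top H]^{-1}$ for the studentized version. Let $d_{AR}=\inf_\tau\lambda_{\min}(\sum_jU_j^0U_j^{0\top})$.

\begin{theorem}[WZ, Theorem 3.4]\label{thm:ar}
Let Assumptions \ref{a1}--\ref{a3} and \ref{a7} hold. Suppose $\cT_{AR}$ has no ties and, for the studentized version, $d_{AR}>0$ a.s. Then the AR test satisfies \eqref{eq:size} under $\mathcal H_0$.
\end{theorem}

\subsection{Ties}

The conditions on ties and on $d_g$ and $d_{AR}$ are not in WZ's statements, but each is asserted and used in their proofs.

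\begin{proposition}\label{prop:ties}
Maintain the numbered assumptions of the relevant theorem.
\begin{enumerate}
\item If $\Upsilon$ is finite, $d_g$ and $d_{AR}$ are a.s.\ positive. If $\Upsilon$ is a singleton, $\cT$, $\cT_{CR}$, and $\cT_{AR}$ have no ties.
\item Let $Y_j=A_2^{1/2}\Gamma U_j^0$. For any $\Upsilon$, $\cT$ has no ties if
\begin{equation}\label{eq:cov}
\inf_{\tau,\tau'}\sum_j\EE\{Y_j(\tau)-g_jY_j(\tau')\}^2>0\quad\text{for all }g\ne\pm\iota .
\end{equation}
\item There is a design with $J=5$ and finite $\Upsilon$ that satisfies $\mathcal H_0$ and Assumptions \ref{a1}--\ref{a4} and \ref{a5}(i), both as stated here and as stated by WZ, in which the $10\%$ test based on $T_n$ rejects with probability tending to one.
\end{enumerate}
\end{proposition}

\begin{remark}
Condition \eqref{eq:cov} holds whenever the correlations between $Y_j(\tau)$ and $Y_j(\tau')$ stay away from $-1$. We have no analogous criterion for Theorems \ref{thm:cr} and \ref{thm:ar}. Outside the cases in (i), their conditions remain hypotheses.
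\end{remark}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\textbf{Step 1: expansion.} Lemma \ref{lem:tilt}(i) with $s=0$ and $b=\beta_0$ gives $r_n(\hat\gamma(\beta_0)-\gamma_n)=O_p(1)$. By Lemma \ref{lem:score},
\begin{equation}\label{eq:Sr}
r_nS_j^r=O_p(1),\qquad r_n\omega S_j^r=U_j+o_p(1).
\end{equation}
So Lemma \ref{lem:tilt}(ii) applies to both $s=0$ and $s=s_g$, and yields
\begin{equation}\label{eq:exp}
r_n(\hat\beta-\beta_0)=N(U)+o_p(1),\qquad r_n(\hat\beta_g^*-\hat\beta)=N(gU)+o_p(1).
\end{equation}
Hence $r_nT_n=\cT(U)+o_p(1)$ and $r_nT_n^*(g)=\cT(gU)+o_p(1)$. As $\GG$ is finite, with probability tending to one
\begin{equation}\label{eq:sandwich}
\#\{g:\cT(gU)>\cT(U)\}\le R_n\le\#\{g:\cT(gU)\ge\cT(U)\}.
\end{equation}

\textbf{Step 2: size.} Under $\mathcal H_0$, each $gU$ has the law of $U=U^0$. The $2^{J-1}$ values $\cT(gU)$, one for each pair $\pm g$, are therefore a.s.\ distinct. Let $R(U)$ be the number of them that exceed $\cT(U)$. As $\pm g$ runs over the pairs, $R(gU)$ takes each value in $\{0,\dots,2^{J-1}-1\}$ once, so $R(U)$ is uniform on this set. Now \eqref{eq:sandwich} reads $2R(U)\le R_n\le2R(U)+2$. This and \eqref{eq:reject} give \eqref{eq:size}, because
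\[
\PP\{2R(U)+2\le2^J\alpha\}=\alpha_J,\qquad\PP\{2R(U)\le2^J\alpha\}=\alpha_J+2^{1-J}.
\]

\textbf{Step 3: power.} Call $g$ \emph{mixed} if it takes both signs on $\mathcal J_s$. Only $2^{J-J_s+1}\le2^J\alpha$ vectors are not mixed, so \eqref{eq:reject} and \eqref{eq:sandwich} give
\begin{equation}\label{eq:mixed}
\liminf_n\PP(\text{reject})\ge\PP\{\cT(U)>\cT(gU)\text{ for all mixed }g\}.
\end{equation}
Let $c_1=c_0\min_j\xi_j$. We have $N(q)=1$, while $|N(gq)|=|\sum_jg_j\xi_ja_j|\le1-2c_1$ for mixed $g$. By the triangle inequality,
\[
\cT(U)-\cT(gU)\ge2c_1\sup_\tau A_2^{1/2}|\mu_\beta|-\cT(U^0)-\cT(gU^0).
\]
The last two terms are finite and do not involve $\mu_\beta$, which proves \eqref{eq:power}. \hfill$\blacksquare$

\section{Proof of Theorems \ref{thm:cr} and \ref{thm:ar}}\label{app:other}

For Theorem \ref{thm:cr}, insert \eqref{eq:exp} into \eqref{eq:lower}, which applies by Lemma \ref{lem:tilt}(ii). Together with \eqref{eq:Sr}, this gives
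\[
r_n\hat G^\top\omega\hat S_j=\Delta_j(U)+o_p(1),\qquad r_n\hat G^\top\omega\hat S_{j,g}^*=\Delta_j(gU)+o_p(1).
\]
In both parts $\inf_\tau\|\Delta(gU)\|>0$ a.s.\ for every $g$; in (i) this is because $gU$ has the law of $U^0$. Thus $\sqrt nT_{CR,n}=\cT_{CR}(U)+o_p(1)$ and $\sqrt nT_{CR,n}^*(g)=\cT_{CR}(gU)+o_p(1)$. So \eqref{eq:sandwich} holds for $\cT_{CR}$, and Step 2 proves (i).

For (ii), let $\bar U=\sup_\tau\|U^0\|$. Since $N(q)=1$ and $\Delta(q)=0$,
\[
\cT_{CR}(U)\ge\frac{\sup_\tau|\mu_\beta|-C\bar U}{C\bar U}.
\]
If $g$ is mixed, then at each $\tau$ some $j\in\mathcal J_s$ has $|g_j-N(gq)|\ge1$, so $\|\Delta(gq)\|\ge c_1$. Hence $c_1|\mu_\beta|\le\|\Delta(gU)\|+C\bar U$. As $|N(gU)|\le C(|\mu_\beta|+\bar U)$, it follows that $\cT_{CR}(gU)\le C(1+\bar U/d_g)$ whatever $\mu_\beta$ is. Now \eqref{eq:mixed}, applied to $\cT_{CR}$, proves (ii).

For Theorem \ref{thm:ar}, neither Lemma \ref{lem:tilt}(i) nor \eqref{eq:Sr} uses Assumption \ref{a4}. They give
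\[
r_n\hat\theta(\beta_0)=Q_{\Phi,\Phi}^{-1}\sum_jU_j+o_p(1),\qquad
r_n\{\hat\theta_{s_g}(\beta_0)-\hat\theta(\beta_0)\}=Q_{\Phi,\Phi}^{-1}\sum_jg_jU_j+o_p(1).
\]
Multiply the AR statistics by $r_n$, or by $\sqrt n$ if studentized. By \eqref{eq:Sr} and $A(gU)=A(U)$, they equal $\cT_{AR}(U)+o_p(1)$ and $\cT_{AR}(gU)+o_p(1)$. Step 2 again applies. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:ties}}\label{app:ties}

\textbf{Part (i).} At each $\tau$, $U^0$ has a density on $\RR^{Jd_\phi}$. So $\Delta(gU^0)$ a.s.\ avoids any given line, by the rank condition, and the $U_j^0$ a.s.\ span $\RR^{d_\phi}$ if $J>d_\phi$. This proves the first claim.

For a singleton $\Upsilon$, the square of each functional is a ratio $P_1/P_2$ of polynomials. A tie is a zero of $P_1(x)P_2(gx)-P_1(gx)P_2(x)$, and a nonzero polynomial vanishes on a null set. It suffices to find $x$ with $P_1(x)=0$ and $P_1(gx)P_2(x)\ne0$. For the Wald tests, almost any point of the hyperplane $N(x)=0$ will do, because $N(g\,\cdot)$ is not a multiple of $N$ and, for $\cT_{CR}$, $\Delta$ has rank at least two. For the AR tests, almost any point of the subspace $\sum_jx_j=0$ will do: there $\sum_jg_jx_j\ne0$, and the $x_j$ span $\RR^{d_\phi}$ if $J>d_\phi$.

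\medskip\noindent\textbf{Part (ii).} The variable $\cT(gU^0)$ is the supremum of the Gaussian family $\mathcal K_g=\{\pm\sum_jg_jY_j(\tau):\tau\in\Upsilon\}$. By independence and \eqref{eq:cov} for $\pm g$, the $L^2$ distance $\delta$ between $\mathcal K_\iota$ and $\mathcal K_g$ is positive. A tight Gaussian process is totally bounded in $L^2$, with paths a.s.\ uniformly continuous in that distance \citep[Example 1.5.10]{VW96}. So we can cut each family into finitely many pieces of diameter at most $\delta/3$. A tie forces $\sup\mathcal K=\sup\mathcal K'$ for some pieces $\mathcal K\subset\mathcal K_\iota$ and $\mathcal K'\subset\mathcal K_g$.

Fix $z\in\mathcal K$ and $z'\in\mathcal K'$, and regress every variable on $z-z'$. The slopes of $z$ and $z'$ differ by one. By Cauchy--Schwarz, slopes within a piece differ by at most $1/3$. Given the residuals, $\sup\mathcal K-\sup\mathcal K'$ is therefore strictly increasing in $z-z'$. The latter is a nondegenerate normal variable independent of the residuals, so the tie has probability zero.

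\medskip\noindent\textbf{Part (iii).} Let $\Upsilon$ consist of $16$ points of $(1/3,2/3)$, and let $\sigma$ be a bijection from $\Upsilon$ to $\{g\in\GG:g_1=1\}$. Each of the five clusters has two blocks of $3k$ units, with $e_{i,j}=1$ on one block and $e_{i,j}=-1$ on the other. Set $r_n=\sqrt n$ and
\[
Z_{i,j}=(j,e_{i,j}),\quad X_{i,j}=e_{i,j}1\{j=1\},\quad\hat\Phi_{i,j}=\Phi_{i,j}=\sigma_j(\tau)e_{i,j},\quad W_{i,j}=\hat V_{i,j}=V_{i,j}=\hat A_1=1 .
\]
Independently in each block, draw $2k$ uniform points from $[0,1/3]\cup[2/3,1]$ and one uniform point from each of $k$ equal subintervals of $[1/3,2/3]$. Assign them as outcomes in random order. Each $y_{i,j}$ is uniform on $[0,1]$, so the model holds with $\beta_n=\beta_0=0$ and $\gamma_n=\tau$.

Take $\cB=[-0.1,0.1]$. For $b,\theta\in\cB$ and $\gamma\in[1/3,2/3]$, the pooled mean score is $(\tau-\gamma,\,-b/5-\theta)$. Also $Q_{\Psi,\Psi,j}$ is the identity, $Q_{\Phi,X,j}=1\{j=1\}$, and $\Gamma=5$. With the boundedness of all variables, this verifies the population conditions, including WZ's rank and simple connectedness conditions.

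The stratified points contribute $O(k^{-1/2})$ to the empirical process of a block. By Donsker's theorem for the other points, that process converges to a continuous Gaussian process that is constant and nondegenerate on $[1/3,2/3]$. This verifies the stochastic conditions. After a Skorokhod construction, Assumption \ref{a3} holds with $\cZ_j(\tau)=\sigma_j(\tau)\zeta_j$ for i.i.d.\ centered normal $\zeta_j$.

Now $|N(gU^0)|=|\sum_jg_j\sigma_j(\tau)\zeta_j|$ has the same maximum $M=\sum_j|\zeta_j|$ for every $g$. Its maximizer $\tau_g$ is unique, and $\tau_g\ne\tau_\iota$ for $g\ne\pm\iota$. Choose $\epsilon_n\downarrow0$ so slowly that the remainders in \eqref{eq:exp}, which do not involve $\hat A_2$, are $o_p(\epsilon_n)$. Let $\hat\tau$ maximize $|\hat\beta(\tau)|$, and set $\hat A_2^{1/2}=1+\epsilon_n1\{\tau=\hat\tau\}$. Assumption \ref{a5}(i) holds with $A_2=1$. Since $\PP(\hat\tau=\tau_\iota)\to1$,
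\[
r_nT_n=(1+\epsilon_n)M+o_p(\epsilon_n),\qquad r_nT_n^*(g)=M+o_p(\epsilon_n)\quad(g\ne\pm\iota).
\]
Thus $\PP(R_n\le2)\to1$, and $2\le2^5/10$. \hfill$\blacksquare$

\section{Technical Lemmas}\label{app:lemmas}

Assumptions \ref{a1}--\ref{a3} hold throughout. Random functions $b$ and $\eta$ of $\tau$ are \emph{consistent} if $b-\beta_0=o_p(1)$ and $\eta-\eta_n=o_p(1)$. Their local coordinates are $u=r_n(b-\beta_0)$ and $h=r_n(\eta-\eta_n)$.

\subsection{Linear Expansion of the Scores}

\begin{lemma}\label{lem:score}
There are $K_j=O_p(1)$, with $\omega K_j=U_j+o_p(1)$, such that for all consistent $b$ and $\eta$,
\begin{equation}\label{eq:score}
r_nS_j(b,\eta)=K_j-\xi_jQ_{\Psi,X,j}u-\xi_jQ_{\Psi,\Psi,j}h+o_p(1+|u|+\|h\|).
\end{equation}
If moreover $\eta=(\gamma,0)$ and $u,h=O_p(1)$, then
\begin{equation}\label{eq:lower}
r_n\omega S_j(b,\gamma,0)=U_j-q_ju+o_p(1).
\end{equation}
\end{lemma}

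\begin{proof}
Let $v=(b-\beta_n,\eta-\eta_n)$, so that $r_nv=(u-\mu_\beta,h)$. By the quantile restriction, $\PB_{n,j}f_{i,j}=\PB_{n,j}\hat f_{i,j}(\beta_n,\eta_n)=0$. Integrating the density gives
\[
\PP_{n,j}\hat f_{i,j}(b,\eta)=\PP_{n,j}f_{i,j}+(\PP_{n,j}-\PB_{n,j})\{\hat f_{i,j}(b,\eta)-f_{i,j}\}-\int_0^1M_{n,j}(\lambda v)\,v\,d\lambda .
\]
Assumption \ref{a2}(ii)--(v) now yields \eqref{eq:score} with $K_j=\xi_j(r_n\PP_{n,j}f_{i,j}+Q_{\Psi,X,j}\mu_\beta)$. Assumption \ref{a3} gives the limit of $\omega K_j$. It also gives \eqref{eq:lower}, because $Q_{\Psi,\Psi,j}$ is block diagonal.
\end{proof}

\subsection{Consistency of the Tilted Estimator}

\begin{lemma}\label{lem:cons}
Let $s=o_p(1)$. Then $\hat\eta_s(b)$ is consistent for every consistent $\cB$-valued $b$. Under Assumption \ref{a4}, $\beta_0$ is continuous in $\tau$ and $\hat\beta_s$ is consistent.
\end{lemma}

\begin{proof}
Finite convex functions $F_k$ on $\RR^d$ that converge to a finite convex $F$ on a dense set converge uniformly on compact sets \citep[Theorem 10.8]{R70}. If $F$ has a unique minimizer $x$, then eventually $F_k>F_k(x)$ on any given sphere around $x$, and by convexity outside it. So minimizers of $F_k$ eventually exist and tend to $x$.

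Applied to $\cQ_\infty$ along convergent sequences $(b_k,\tau_k)$, this shows that $\eta_\infty$ is continuous on the compact set $\cB\times\Upsilon$. Applied to $\cQ_n(\beta_n,\cdot)$, which $\eta_n$ minimizes by the quantile restriction, it shows that $\eta_\infty(\beta_0)=(\gamma_0,0)$. Next, every subsequence has a further subsequence along which, a.s., $\hat\cQ_n-s^\top\eta\to\cQ_\infty$ uniformly in $(b,\tau)$ at every rational $\eta$. Along it, $\hat\eta_s(b_n,\tau_n)\to\eta_\infty(b,\tau)$ whenever $(b_n,\tau_n)\to(b,\tau)$. By compactness,
\[
\sup_{b\in\cB}\|\hat\eta_s(b)-\eta_\infty(b)\|=o_p(1),
\]
and the first claim follows.

Under Assumption \ref{a4}, the graph of $\beta_0$ is the zero set of $\theta_\infty$. It is therefore compact, so $\beta_0$ is continuous, and $\|\theta_\infty\|$ is bounded away from zero on $\{(b,\tau):|b-\beta_0(\tau)|\ge\delta\}$ for each $\delta>0$. But $\theta_\infty(\hat\beta_s)=o_p(1)$, because $\|\hat\theta_s(\hat\beta_s)\|_{\hat A_1}\le\|\hat\theta_s(\beta_0)\|_{\hat A_1}=o_p(1)$.
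\end{proof}

\subsection{Linear Expansion of the Tilted Estimator}

\begin{lemma}\label{lem:tilt}
Let $r_ns=O_p(1)$, and put $m=\sum_jU_j+r_n\omega s$.
\begin{enumerate}
\item For every consistent $\cB$-valued $b$, $r_n(\hat\eta_s(b)-\eta_n)=O_p(1+|u|)$ and
\[
r_n\hat\theta_s(b)=Q_{\Phi,\Phi}^{-1}(m-Q_{\Phi,X}u)+o_p(1+|u|).
\]
\item Under Assumption \ref{a4}, $r_n(\hat\beta_s-\beta_0)=\Gamma m+o_p(1)$ and $r_n(\hat\eta_s(\hat\beta_s)-\eta_n)=O_p(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $\eta=\hat\eta_s(b)$, which is consistent by Lemma \ref{lem:cons}. Let
\[
L=\sum_jK_j+r_ns-Q_{\Psi,X}u-Q_{\Psi,\Psi}h,
\]
and choose a unit vector $e$ with $e^\top L=\|L\|$. The tilted objective is no smaller at $\eta'=\eta+e/r_n^2$ than at $\eta$. The subgradient inequality at $\eta'$, followed by \eqref{eq:score}, therefore gives
\[
0\ge r_ne^\top\Big\{\sum_jS_j(b,\eta')+s\Big\}=\|L\|+o_p(1+|u|+\|h\|).
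\]
Since $\|L\|\ge c\|h\|-O_p(1+|u|)$, we get $h=O_p(1+|u|)$, and then $L=o_p(1+|u|)$. The expansion follows because $\omega L=m-Q_{\Phi,X}u-Q_{\Phi,\Phi}\,r_n\hat\theta_s(b)+o_p(1)$.

(ii) Let $\bar u=\Gamma m=O_p(1)$. Completing the square in (i) gives, for consistent $b$,
\[
\|r_n\hat\theta_s(b)\|_{\hat A_1}^2=\kappa(u-\bar u)^2+\|Q_{\Phi,\Phi}^{-1}m\|_{A_1}^2-\kappa\bar u^2+o_p(1+u^2).
\]
Evaluate this at $\hat\beta_s=\beta_0+\hat u/r_n$ and at $\beta_0+\bar u/r_n$. By Lemma \ref{lem:cons}, the first is consistent, and the second lies in $\cB$ for all $\tau$ with probability tending to one. Since $\hat\beta_s$ is a minimizer, subtracting gives
\[
\kappa(\hat u-\bar u)^2\le o_p\big(1+(\hat u-\bar u)^2\big).
\]
Hence $\hat u=\bar u+o_p(1)$. The last claim is (i) at $b=\hat\beta_s$.
\end{proof}

\end{document}
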